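# Almost everywhere convergence of iterative component mode synthesis to the lowest invariant subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

Philippe and Saad used a block correction equation to turn Component Mode Synthesis (CMS) into an iteration that needs only one factorization. Each step improves the Ritz values, but this does not prevent the iteration from missing wanted eigenvalues. We prove that, for a real symmetric positive definite matrix of order $n\ge 3m$ with simple eigenvalues, it converges to the $m$ lowest eigenpairs from almost every starting subspace. The same holds for unpreconditioned block steepest descent. For almost every start, the residual spaces alternate in the limit between two subspaces, which together span the next $m$ and the last $m$ eigenvectors. This is a block form of Akaike's theorem.

We then turn to the substructured setting. For almost every positive definite matrix with a given block structure, the blocks being treated as full and $n\ge 3m$, any choice of $m$ subdomain modes leads to the lowest eigenpairs. The situation changes when the corrections are confined to the subdomains, as in the iterated Improved Reduced System (IRS) method. For $2\le m\le n-2$, an orientation invariant keeps that method away from every invariant subspace on a nonempty open set of matrices. Exact arithmetic is assumed throughout.

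## 1 Introduction

Substructuring methods such as CMS [8] and its multilevel version [5] approximate the lowest eigenpairs of a large matrix by a single projection. Philippe and Saad [16] interpreted this projection as a block correction and proposed to repeat it.

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. Given an orthonormal basis $U\in\mathbb R^{n\times m}$ with residual $R=AU-U(U^TAU)$, their iterative CMS algorithm solves

$$(I-UU^T)A\Delta=-R,\qquad U^T\Delta=0, \tag{1}$$

and keeps the $m$ lowest Ritz vectors from the span of $[U,\Delta]$. Equation (1) gives $U+\Delta=A^{-1}U(U^TA^{-1}U)^{-1}$. The trial space is therefore the span of $[U,A^{-1}U]$, and one factorization serves for all steps. Experiments in [16] show large gains from two steps, but the algorithm is not analyzed there.

The basic question is whether the process finds the $m$ *lowest* eigenvalues. Several neighboring results are available.

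- Convergence of the Ritz values to some eigenvalues follows from the arguments used for Davidson and restarted Lanczos methods [9, 2].
- Sharp one-step estimates for block steepest descent are given in [15]. They measure the progress of a Ritz value toward the nearest eigenvalue below it, and so do not exclude a wrong limit.
- Convergence to the extreme eigenvalues is known for restarted Lanczos with a residual of rank one [17], and for gradient descent on subspaces with a scalar step length [4].

The last two results rely on the persistence of the wanted components of the starting space. This persistence fails for a block Rayleigh–Ritz step. Section 4.1 gives a start from which inverse subspace iteration converges, but from which iterative CMS loses the lowest eigenvector in one step. The general theorems on avoiding saddle points [14] do not apply either, because the step depends on the direction of the residual and is in general not differentiable at an invariant subspace. To our knowledge, convergence to the lowest invariant subspace from almost every start has not been proved for this iteration when $m>1$.

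Our approach comes from substructuring. Subdomain modes have their residual on the interface, as observed in [16]. Conversely, every subspace is spanned by fixed-interface modes if the range of its residual is regarded as the interface. We therefore follow the subspace and this moving interface together. The pairs form a smooth manifold, on which the limits of the iteration and their stability can be found explicitly.

All convergence results below assume simple eigenvalues. Theorem 2.1 shows that, from every start, the iteration either terminates or its interfaces tend to a cycle of period two. Theorem 2.2, the main result, identifies the limits for almost every start, when the residual has rank $p$ and $n\ge m+2p$. For a single vector, two-cycles of this kind go back to Akaike [3] and Forsythe [11]; see also [1]. Theorem 3.1 covers starts made of subdomain modes, for almost every matrix with a given block structure. Theorem 3.2 shows that no such theorem holds for the iterated IRS method [12, 13], whose interface does not move.

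## 2 Block correction

### 2.1 The iteration and its interfaces

Put $G=A^{-1}$ and change variables by $x=A^{1/2}u$. The Ritz values of $A$ on a subspace become the reciprocals of the Ritz values of $G$ on its image. Iterative CMS then takes the following form.

ALGORITHM **2.1** *Block correction with Rayleigh–Ritz extraction*

0. *Choose a subspace $\mathcal X_0$ of dimension $m$.*
1. *For $k=0,1,\dots$ Do:*
2. &emsp; *Form $\mathcal Y_k=\mathcal X_k+G\mathcal X_k$.*
3. &emsp; *Let $\mathcal X_{k+1}$ be spanned by Ritz vectors for the $m$ largest Ritz values of $G$ on $\mathcal Y_k$.*
4. *EndDo*

Ties in Line 3 may be broken arbitrarily. Throughout Section 2, $G$ is any real symmetric matrix with simple eigenvalues $g_1>\dots>g_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. The choice $G=-A$ gives unpreconditioned block steepest descent.

Script letters denote subspaces and, in this section, the corresponding capitals denote orthonormal bases. The orthogonal projector onto $\mathcal X$ is $\Pi_{\mathcal X}$, and $d(\mathcal X,\mathcal X')=\|\Pi_{\mathcal X}-\Pi_{\mathcal X'}\|_2$. A *null set* is a set of Lebesgue measure zero in charts.

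We call the residual space $\mathcal Z_k=\mathcal Y_k\ominus\mathcal X_k$ the *interface*. Since $\mathcal X_{k+1}$ is spanned by Ritz vectors from $\mathcal Y_k$,

$$\mathcal Z_{k+1}\subset (I-\Pi_{\mathcal Y_k})G\mathcal Y_k=(I-\Pi_{\mathcal Y_k})G\mathcal Z_k. \tag{2}$$

Thus the dimension of the interface cannot increase. This is the familiar property behind thick restarting [18].

### 2.2 The manifold of pairs

Let $\mathcal M(m,p)$ be the set of pairs $(\mathcal X,\mathcal Z)$ such that

$$\dim\mathcal X=m,\qquad \dim\mathcal Z=p,\qquad \mathcal X\perp\mathcal Z,\qquad G\mathcal X\subset\mathcal X+\mathcal Z. \tag{3}$$

Equivalently, $\mathcal X$ is an invariant subspace of the compression of $G$ to $\mathcal Z^\perp$. We use the standard dimension theory of semialgebraic sets [6].

**Lemma 2.1** *The set $\mathcal M(m,p)$ is an analytic manifold of dimension $p(n-p)$. The following subsets are semialgebraic and have smaller dimension:*

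*(a) the pairs with $\operatorname{rank}Z^TGX<\min(m,p)$;*

*(b) the pairs for which the compression of $G$ to $\mathcal Z^\perp$ has a multiple eigenvalue.*

**Proof.** Complete $[X,Z]$ to an orthogonal matrix $[X,Z,N]$. The last condition in (3) is $N^TGX=0$. A tangent vector to the manifold of all orthogonal pairs can be written

$$\dot X=Zc+Na,\qquad \dot Z=-Xc^T+Ne,\qquad \dot N=-Xa^T-Ze^T.$$

The corresponding derivative of $N^TGX$ is

$$(N^TGN)a-a(X^TGX)+(N^TGZ)c-e(Z^TGX).$$

If a matrix $W$ is orthogonal to all these derivatives, then

$$(N^TGN)W=W(X^TGX),\qquad Z^TGNW=0,\qquad WX^TGZ=0.$$

It follows that $NWX^T$ commutes with $G$. It is therefore symmetric, because $G$ has simple eigenvalues. Its square is zero, so $W=0$. The $m(n-m-p)$ equations are thus independent, and they define a manifold of dimension $mp+p(n-m-p)=p(n-p)$.

Suppose that $Z^TGX$ has rank $r$. The pair is determined by an element $(\mathcal X,\mathcal Z^0)$ of $\mathcal M(m,r)$ and a $(p-r)$-dimensional subspace of $(\mathcal X+\mathcal Z^0)^\perp$. Such pairs form a set of dimension at most

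$$r(n-r)+(p-r)(n-m-p)=p(n-p)-(p-r)(m-r).$$

This proves (a).

For (b), it suffices to show that the complement is dense. Choose an orthonormal eigenbasis $P$ of the compression, $m$ of whose columns span $\mathcal X$. Perturb $\mathcal Z^\perp$ to the range of $P+\tau Zc$. On an eigenspace with basis $P_0\subset P$, the first order change of the compression is $c_0^TF_0+F_0^Tc_0$, where $F_0=Z^TGP_0$. The blocks $c_0$ can be chosen independently for different eigenspaces.

This expression represents every symmetric form whose restriction to $\ker F_0$ vanishes. That kernel has dimension at most one, since it consists of eigenvectors of $G$ for a single eigenvalue. Hence, up to a multiple of the identity, the first order change can be made any diagonal matrix with distinct entries. For small $\tau\ne0$ the perturbed compression then has simple eigenvalues, and its eigenvectors tend to the columns of $P$ as $\tau\to0$. This gives pairs outside (b) arbitrarily close to the given one. ■

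For the rest of this subsection assume $1\le p\le m$ and $n\ge m+2p$. For a pair in $\mathcal M(m,p)$, put $\mathcal Y=\mathcal X+\mathcal Z$ and $\mathcal Z'=(I-\Pi_{\mathcal Y})G\mathcal Z$. Call the pair *regular* if

1. $Z^TGX$ has rank $p$;
2. $\dim\mathcal Z'=p$;
3. the compression of $G$ to $\mathcal Z'^\perp$ has simple eigenvalues.

The regular pairs form an open set. On this set $\mathcal Y=\mathcal X+G\mathcal X$. The Ritz values on $\mathcal Y$ are distinct, being eigenvalues of the compression in condition 3. One step of Algorithm 2.1 therefore defines an analytic map $\Phi(\mathcal X,\mathcal Z)=(\mathcal X',\mathcal Z')$ from the regular pairs into $\mathcal M(m,p)$.

**Lemma 2.2** *The inverse image of a null set under $\Phi$ is null. For almost every pair, all iterates under $\Phi$ exist and are regular.*

**Proof.** Condition 1 holds almost everywhere by Lemma 2.1(a). So does condition 2, by the same result applied to $(\mathcal Y^\perp,\mathcal Z)\in\mathcal M(n-m-p,p)$.

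Where condition 2 holds, $\mathcal X=\{y\in\mathcal Y:Gy\in\mathcal Y\}$. The semialgebraic map $(\mathcal X,\mathcal Z)\mapsto(\mathcal Y,\mathcal Z')$ is therefore injective there. Its target $\mathcal M(m+p,p)$ also has dimension $p(n-p)$, so condition 3 holds almost everywhere by Lemma 2.1(b).

The map $\Phi$ is finite-to-one. Indeed, given $\mathcal Z'$, condition 3 leaves finitely many possibilities for $\mathcal Y$, and $\mathcal Y$ determines the pair. By the rank theorem, the Jacobian of $\Phi$ c&#8203;annot vanish on an open set. It is analytic, so $\Phi$ is a local diffeomorphism outside a null set. This proves the first assertion, and the second follows by induction. ■

### 2.3 Limits from an arbitrary start

**Theorem 2.1** *Let $G$ have simple eigenvalues. For every start, $\mathcal X_k$ converges R-linearly to an invariant subspace $\mathcal X_*$.*

*Unless the iteration terminates, $\dim\mathcal Z_k$ is eventually a constant $p\ge1$, and*

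$$\mathcal Z_{2k}\to\mathcal Z_e,\qquad \mathcal Z_{2k+1}\to\mathcal Z_o.$$

*The three limits are mutually orthogonal, the subspace $\mathcal S_*=\mathcal Z_e+\mathcal Z_o$ is invariant, and $Z_o^TGZ_e$ is nonsingular.*

**Proof.** Write $\Theta_k=X_k^TGX_k$, $F_k=Z_k^TGX_k$ and $H_k=Z_k^TGZ_k$. Constants $C$ below are independent of $k$.

*Convergence of $\mathcal X_k$.* Shift $G$ so that $0\preceq G\preceq\gamma I$, where $\gamma=g_1-g_n$. The sum of the Ritz values on the range of $X_k+\tau Z_kF_k$ is

$$\operatorname{tr}\big[(I+\tau^2F_k^TF_k)^{-1}(\Theta_k+2\tau F_k^TF_k+\tau^2F_k^TH_kF_k)\big].$$

This range lies in $\mathcal Y_k$. Taking $\tau=1/\gamma$ and using $\|F_k\|_2\le\gamma$ gives

$$\operatorname{tr}\Theta_{k+1}-\operatorname{tr}\Theta_k\ge\|F_k\|_F^2/(2\gamma). \tag{4}$$

Hence $F_k\to0$, and every accumulation point of $\mathcal X_k$ is invariant. The ordered Ritz values are nondecreasing, so they converge. Their limits determine a single invariant subspace $\mathcal X_*$.

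By the $\sin\Theta$ theorem [10], $\epsilon_k=d(\mathcal X_k,\mathcal X_*)\le C\|F_k\|$ for large $k$. Also $\operatorname{tr}\Theta_*-\operatorname{tr}\Theta_k\le C\epsilon_k^2$. Together with (4), these bounds show that the trace error, $F_k$ and $\epsilon_k$ decay geometrically.

*A determinant identity.* Let $k$ be so large that $\dim\mathcal Z_k=p$ is constant. Equality then holds in (2), the matrix $K_k=Z_{k+1}^TGZ_k$ is nonsingular, and

$$GZ_k=X_kF_k^T+Z_kH_k+Z_{k+1}K_k. \tag{5}$$

Let $\mathcal W_k=\mathcal Y_k\ominus\mathcal X_{k+1}$ be the discarded Ritz space. It is orthogonal to both $\mathcal X_{k+1}$ and $\mathcal Z_{k+1}$. We evaluate $W_k^TGZ_{k+1}$ in two ways, from (5) at index $k+1$ and from $\Pi_{\mathcal Y_k}GZ_{k+1}=Z_kK_k^T$. This gives

$$(W_k^TZ_{k+2})K_{k+1}=(W_k^TZ_k)K_k^T.$$

With $\alpha_k=|\det W_k^TZ_k|$ and $\beta_k=|\det W_k^TZ_{k+2}|$, we obtain

$$\beta_k|\det K_{k+1}|=\alpha_k|\det K_k|. \tag{6}$$

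The numbers $\alpha_k$ and $\beta_k$ are products of cosines of principal angles. Since $d(\mathcal W_k,\mathcal Z_k)=d(\mathcal X_{k+1},\mathcal X_k)$ decays geometrically, a tail of $\prod\alpha_k$ is positive.

Now $\beta_k\le1$ and $K_k$ is bounded. Hence (6) shows that $|\det K_k|$ is bounded away from zero and that a tail of $\prod\beta_k$ is positive. Consequently,

$$\sum_k d(\mathcal Z_k,\mathcal Z_{k+2})^2<\infty. \tag{7}$$

*Convergence of the interfaces.* Put $\mathcal S_k=\mathcal Z_k+\mathcal Z_{k+1}$, an orthogonal sum. By (5) and (7), the norms $\|(I-\Pi_{\mathcal S_k})G\Pi_{\mathcal S_k}\|$ are square summable, and $d(\mathcal S_k,\mathcal S_{k+1})\to0$. There are only finitely many invariant subspaces, so $\mathcal S_k$ converges to one of them, $\mathcal S_*$. By the $\sin\Theta$ theorem again, $\delta_k=d(\mathcal S_k,\mathcal S_*)$ is square summable.

Let $\tilde{\mathcal Z}_k=\Pi_{\mathcal S_*}\mathcal Z_k$. Orthogonality of consecutive interfaces gives

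$$Z_k^T\Pi_{\mathcal S_*}Z_{k+1}=-Z_k^T(I-\Pi_{\mathcal S_*})Z_{k+1}=O(\delta_k^2).$$

Both $\tilde{\mathcal Z}_k$ and $\tilde{\mathcal Z}_{k+2}$ are therefore within $O(\delta_k^2+\delta_{k+1}^2)$ of $\mathcal S_*\ominus\tilde{\mathcal Z}_{k+1}$. These distances are summable, so the even and odd subsequences converge. The remaining assertions follow by passing to the limit. ■

### 2.4 Unstable cycles

Assume again that $1\le p\le m$ and $n\ge m+2p$. By a *cycle* we mean a triple $(\mathcal X_*,\mathcal Z_e,\mathcal Z_o)$ with the properties listed in Theorem 2.1. In the basis $[Z_e,Z_o]$, the restriction of $G$ to $\mathcal S_*$ is

$$\begin{pmatrix}H_e&K^T\\K&H_o\end{pmatrix},\qquad \det K\ne0.$$

Let $J$ be the set of indices of the eigenvectors in $\mathcal X_*$. Let $I_0$ be the set of indices of the eigenvectors orthogonal to $\mathcal X_*+\mathcal S_*$. Define the $p\times p$ matrix

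$$M(g)=(gI-H_e)K^{-1}(gI-H_o)K^{-T}. \tag{8}$$

We call the cycle *unstable* if at least one of the following holds:

- for some $i\in I_0$, $M(g_i)$ has an eigenvalue of modulus greater than one;
- for some $j\in J$, $M(g_j)$ has an eigenvalue of modulus less than one.

A kept Ritz value and a discarded one may have the same limit, so $\Phi$ need not extend smoothly to a cycle. The next proof avoids this difficulty by using only the equations that link consecutive iterates.

**Lemma 2.3** *The pairs whose iterates are all regular and tend to an unstable cycle form a null set.*

**Proof.** Fix an unstable cycle.

*Coordinates.* A tangent vector to $\mathcal M(m,p)$ at $(\mathcal X_*,\mathcal Z_e)$ changes $v_j$ by $w_j\perp\mathcal X_*$ for $j\in J$, and changes $Z_e$ by $\dot Z\perp\mathcal Z_e$. The conditions (3) become

$$v_j^T\dot Z=-w_j^TZ_e,\qquad (G-g_jI)w_j=Z_eb_j\quad\text{for some }b_j\in\mathbb R^p.$$

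The matrix $G-g_jI$ is invertible on $\mathcal X_*^\perp$. Thus the quantities

$$b_j\ (j\in J),\qquad t=Z_o^T\dot Z,\qquad z_i=v_i^T\dot Z\ (i\in I_0)$$

are coordinates on the tangent space. Choose a centered chart $\xi=(b,t,z)$ with this differential. Choose a chart $\xi'=(b',t',z')$ at $(\mathcal X_*,\mathcal Z_o)$ in the same way, with the roles of $e$ and $o$ exchanged.

*Linearization.* Consecutive iterates satisfy the smooth equations

$$Z'^TX=0,\qquad Z'^TZ=0,\qquad v_i^T(I-XX^T-ZZ^T-Z'Z'^T)GZ=0\quad(i\in I_0).$$

The first equation linearizes to $Z_o^T(w_j-w_j')=0$. The vector

$$w_j-w_j'=(G-g_jI)^{-1}(Z_eb_j-Z_ob_j')$$

lies in $\mathcal S_*$, so this condition says that it equals $-Z_es$ for some $s$. Equivalently, $b_j=(g_jI-H_e)s$ and $b_j'=Ks$. In the third equation, the term $(v_i^TX)(X^TGZ)$ is of second order. The linearized system is therefore equivalent to

$$b_j=(g_jI-H_e)K^{-1}b_j',\qquad t'=-t^T,\qquad z_i'=z_i(g_iI-H_e)K^{-1}. \tag{9}$$

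The next step has the same form, with $H_o$ and $K^T$ in place of $H_e$ and $K$. Over two steps,

$$b_j=M(g_j)b_j'',\qquad t''=t,\qquad z_i''=z_iM(g_i). \tag{10}$$

*Orbits that stay near the cycle.* Consider two orbits that remain forever in small coordinate balls about the two points of the cycle. Let $\zeta_k$ be their difference at time $2k$.

By the mean value theorem, the differences satisfy (9) up to errors that are arbitrarily small relative to the differences at the two times involved. Relation (9) gives $t,z$ forward in time and $b$ backward in time. Hence the difference at time $2k+1$ is $O(\|\zeta_k\|+\|\zeta_{k+1}\|)$, and (10) holds up to errors that are arbitrarily small relative to this sum.

Split $\zeta_k=(x_k,y_k)$ into spectral components. Let $y_k$ collect the components of the $z_i$ for eigenvalues of $M(g_i)$ of modulus greater than one, and those of the $b_j$ for eigenvalues of $M(g_j)$ of modulus less than one. Instability means that $y_k$ has positive dimension. Inverting the appropriate nonsingular spectral blocks in (10), we get

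$$x_{k+1}=P_1x_k+e_k,\qquad y_k=P_2y_{k+1}+f_k,\qquad \|e_k\|,\|f_k\|\le\eta(\|\zeta_k\|+\|\zeta_{k+1}\|).$$

Here $P_1$ has spectral radius at most one, and $P_2$ has spectral radius less than one. The constant $\eta$ can be made arbitrarily small by shrinking the balls.

Choose $\rho>1$ and norms such that $\|P_1\|<\rho$, $\|P_2\|<1/\rho$ and $\|\zeta\|=\|x\|+\|y\|$. The numbers $\alpha=\sup_k\rho^{-k}\|x_k\|$ and $\beta=\sup_k\rho^{-k}\|y_k\|$ are finite and satisfy

$$\alpha\le\|x_0\|+\rho^{-1}\|P_1\|\alpha+2\eta(\alpha+\beta),\qquad \beta\le\rho\|P_2\|\beta+(1+\rho)\eta(\alpha+\beta).$$

For small $\eta$, these inequalities give $\|y_0\|\le C\|x_0\|$. The initial points of such orbits thus lie on a Lipschitz graph of positive codimension, which is a null set.

Countably many of these neighborhoods cover all unstable cycles. An orbit that tends to an unstable cycle eventually remains in one of them. Lemma 2.2 completes the proof. ■

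Instability can be detected by counting eigenvalues.

**Lemma 2.4** *Let the real number $g$ not be an eigenvalue of $G$ on $\mathcal S_*$, and let $\nu(g)$ be the number of those eigenvalues that exceed $g$.*

*(a) If $\nu(g)\ne p$, then $M(g)$ has a real eigenvalue greater than one.*

*(b) If $\nu(g)\ge1$ and $H_e,H_o\preceq gI$, then $M(g)$ has an eigenvalue in $[0,1)$.*

**Proof.** Consider the symmetric matrices

$$L(\tau)=\begin{pmatrix}\tau(gI-H_e)&-K^T\\-K&\tau(gI-H_o)\end{pmatrix}.$$

Suppose that $L(\tau)$ has a null vector $(x,y)\ne0$ for some $\tau>0$. Then $y\ne0$, because $K$ is nonsingular, and

$$M(g)K^Ty=\tau^{-1}(gI-H_e)x=\tau^{-2}K^Ty.$$

Thus $\tau^{-2}$ is an eigenvalue of $M(g)$.

Both $L(0)$ and $L(1)$ are nonsingular. They have $p$ and $\nu(g)$ negative eigenvalues, respectively. If these numbers differ, then $L(\tau)$ is singular for some $\tau\in(0,1)$. This proves (a).

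In case (b), if $gI-H_e$ or $gI-H_o$ is singular, then so is $M(g)$. Otherwise $L(\tau)$ is positive definite for large $\tau$. Since $L(1)$ has a negative eigenvalue, $L(\tau)$ is singular for some $\tau>1$. ■

### 2.5 Convergence to the extreme subspace

**Theorem 2.2** *Let $G$ be real symmetric with simple eigenvalues, and let $1\le p\le m$ and $n\ge m+2p$. For almost every $p$-dimensional subspace $\mathcal Z_0$, the following holds.*

*Let $\mathcal X_0$ be any $m$-dimensional invariant subspace of the compression of $G$ to $\mathcal Z_0^\perp$. Then Algorithm 2.1 satisfies*

$$\mathcal X_k\to\operatorname{span}\{v_1,\dots,v_m\}$$

*with R-linear convergence. The even and odd interfaces converge to orthogonal subspaces with*

$$\mathcal Z_e+\mathcal Z_o=\operatorname{span}\{v_{m+1},\dots,v_{m+p},\ v_{n-p+1},\dots,v_n\}. \tag{11}$$

*If $n\ge3m$, these conclusions hold with $p=m$ for almost every $m$-dimensional subspace $\mathcal X_0$.*

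**Proof.** By Lemma 2.2, Theorem 2.1 and Lemma 2.3, almost every pair in $\mathcal M(m,p)$ has regular iterates that tend to a cycle which is not unstable. Consider such a limit, and let $g_*$ be the smallest eigenvalue of $G$ on $\mathcal X_*$.

Along even indices, the compression of $G$ to $\mathcal Y_k$ tends to $\operatorname{diag}(\Theta_*,H_e)$. Its $m$ largest eigenvalues are those of $\Theta_{k+1}$, which tend to those of $\Theta_*$. Therefore $H_e\preceq g_*I$, and likewise $H_o\preceq g_*I$. Lemma 2.4(b) now forces $\nu(g_*)=0$. All eigenvalues on $\mathcal S_*$ lie below $g_*$.

Lemma 2.4(a) forces $\nu(g_i)=p$ for every $i\in I_0$. Each such $g_i$ thus has exactly $p$ eigenvalues of $\mathcal S_*$ above it and $p$ below it. In particular $g_i<g_*$. It follows that $J=\{1,\dots,m\}$ and that (11) holds.

The exceptional pairs form a null set. The map $(\mathcal X,\mathcal Z)\mapsto\mathcal Z$ is smooth between manifolds of the same dimension, so the image of this set is null. This proves the statement about $\mathcal Z_0$. For $p=m$, the same reasoning applies to the surjective map $(\mathcal X,\mathcal Z)\mapsto\mathcal X$. ■

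Relation (11) shows that the iteration determines more eigenpairs than it keeps. The Ritz values on the sum of two consecutive interfaces converge to $2p$ further eigenvalues. These include $g_{m+1}$ and $g_n$, which enter the local convergence estimates of [15].

## 3 Domain decomposition: CMS and IRS

We return to a positive definite matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$, partitioned as

$$A=\begin{pmatrix}B&E\\E^T&C\end{pmatrix},\qquad C\in\mathbb R^{q\times q}. \tag{12}$$

The matrix $B$ is block diagonal, with one block for each subdomain. Let $\mathcal C$ be the span of the $q$ interface coordinates. A *subdomain mode* is an eigenvector of a diagonal block of $B$, extended by zeros.

### 3.1 Starting from subdomain modes

Subdomain modes give very special starting spaces, so the last assertion of Theorem 2.2 does not apply to them directly. We use instead the freedom to vary the interface.

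Fix the block sizes in (12). "Almost every matrix" will refer to Lebesgue measure on the free entries of $E$, $C$ and the diagonal blocks of $B$.

**Theorem 3.1** *Let $q\ge1$ and $1\le m\le n-q$. Put $p=\min(m,q)$ and assume $n\ge m+2p$. For almost every positive definite matrix (12), and for every choice of $m$ distinct subdomain modes as the start, iterative CMS converges to the invariant subspace for $\lambda_1,\dots,\lambda_m$.*

*The range of two consecutive residuals $[R_k,R_{k+1}]$ converges to the invariant subspace for $\lambda_{m+1},\dots,\lambda_{m+p}$ and $\lambda_{n-p+1},\dots,\lambda_n$.*

**Proof.** Write $B=W\Lambda W^T$ with $W$ orthogonal. The outcome depends only on the triple $(\Lambda,W^TE,C)$. Up to the order and signs of the modes, the measure induced on these triples has the same null sets as Lebesgue measure, whatever the block sizes of $B$. We may therefore assume that $B$ is a single block, so that $A$ ranges over all positive definite matrices.

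Almost every such matrix has simple eigenvalues. Given its eigenvalues, the subspace $\mathcal C$ is uniformly distributed relative to its eigenvectors. It is thus enough to fix $A$ with simple eigenvalues and to prove the assertion for almost every $\mathcal C$.

The span $\mathcal U$ of $m$ subdomain modes satisfies $\mathcal U\perp\mathcal C$ and $A\mathcal U\subset\mathcal U+\mathcal C$. Since $U^TAU$ is nonsingular, also $A^{-1}\mathcal U\subset\mathcal U+A^{-1}\mathcal C$. Hence, for $G=A^{-1}$,

$$(A^{1/2}\mathcal U,\ A^{-1/2}\mathcal C)\in\mathcal M(m,q).$$

If $q\le m$, Theorem 2.2 applies directly.

Suppose that $q>m$, so that $n\ge3m$. By Lemma 2.1(a), almost every pair in $\mathcal M(m,q)$ has a residual of rank $m$. On these pairs, $(\mathcal X,\mathcal Z)\mapsto\mathcal X$ is a submersion: it only remains to choose $q-m$ dimensions in $(\mathcal X+G\mathcal X)^\perp$. The pairs whose first component is exceptional in Theorem 2.2 therefore form a null set. The image of this set under $(\mathcal X,\mathcal Z)\mapsto\mathcal Z$ is again null.

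Finally, the range of $R_k$ is $A^{1/2}\mathcal Z_k$, so the last assertion follows from (11). ■

The chosen modes need not be the lowest ones, and they may all belong to the same subdomain.

### 3.2 Corrections that leave the interface fixed

Equation (1) involves the whole matrix $A$. It is natural to ask whether subdomain solves would suffice. Take $q=m$ and put $S=\operatorname{diag}(B^{-1},0)$. The iterated IRS method [12] is

$$T_0=\begin{pmatrix}-B^{-1}E\\I\end{pmatrix},\qquad T_{k+1}=T_0+ST_kD_k,\qquad D_k=(T_k^TT_k)^{-1}T_k^TAT_k.$$

Since $T_0=T_k-SAT_k$, this is the block correction

$$T_{k+1}=T_k-S(AT_k-T_kD_k). \tag{13}$$

Its convergence is the subject of [13]. The next result shows that convergence to an invariant subspace requires more than a genericity assumption.

**Theorem 3.2** *Let $q=m$ and $2\le m\le n-2$. For any block sizes of $B$, there is a nonempty open set of positive definite matrices (12) for which no accumulation point of the ranges of the $T_k$ is invariant. For these matrices, the computed eigenvalues do not converge to $(\lambda_1,\dots,\lambda_m)$.*

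The obstruction is the sign of a determinant. Put $G=A^{-1}$ and $X_k=A^{1/2}T_k$. These bases are not normalized. Since $SAS=S$, the matrix $Q=A^{1/2}SA^{1/2}$ is an orthogonal projector, and its kernel is the range of $X_0$. Iteration (13) becomes

$$X_{k+1}=X_k+Q\Gamma_k,\qquad \Gamma_k=GX_kD_k-X_k,\qquad D_k=(X_k^TGX_k)^{-1}X_k^TX_k. \tag{14}$$

Note that $X_k^T\Gamma_k=0$. Assume $g_m>g_{m+1}$ and let $V=[v_1,\dots,v_m]$.

**Lemma 3.1** *Suppose that for some $\ell$, all Ritz values of $G$ on the range of $X_\ell$ exceed $g_{m+1}$, and*

$$\det(V^TX_0)\det(V^TX_\ell)<0. \tag{15}$$

*Then no accumulation point of the ranges of the $X_k$ is invariant.*

**Proof.** We first show that the smallest Ritz value $\theta$ on the range of $X_k$ is a lower bound for the Ritz values along the whole segment from $X_k$ to $X_{k+1}$. Monotonicity of this kind is familiar for preconditioned subspace iteration [7].

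For $c\ne0$ and $0\le\tau\le1$, put

$$x=X_kc,\qquad y=X_kD_kc,\qquad r=Gy-x,\qquad x_\tau=x+\tau Qr.$$

The vector $r$ is orthogonal to $x$ and $y$. Therefore

$$x_\tau^TGy=\|x\|^2+\tau x^TQr+\tau\|Qr\|^2\ge\tfrac12(\|x\|^2+\|x_\tau\|^2)\ge\|x\|\,\|x_\tau\|.$$

The first inequality also shows that $x_\tau\ne0$. Moreover,

$$y^TGy=y^Tx\le\|x\|\,(y^TGy/\theta)^{1/2},$$

so $y^TGy\le\|x\|^2/\theta$. The Cauchy–Schwarz inequality for the inner product defined by $G$ now gives $x_\tau^TGx_\tau\ge\theta\|x_\tau\|^2$, as claimed.

From time $\ell$ on, all Ritz values along the polygonal path through the $X_k$ are thus bounded below by a constant greater than $g_{m+1}$. Hence $V^TX$ is nonsingular along the path, and its determinant keeps its sign. In addition, the range of $V$ is the only invariant subspace that could be an accumulation point.

Suppose that it is one. Along a subsequence, write $X_k=V_kW_k$ with $V_k\to V$. Since $X_0^TQ=0$, we have $X_0^TX_k=X_0^TX_0$. It follows that

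$$V^TX_k\to(X_0^TV)^{-1}X_0^TX_0.$$

The determinant of this limit has the sign of $\det(V^TX_0)$, which contradicts (15). ■

**Proof of Theorem 3.2.** Section 4.2 gives a positive definite $G$ and a basis $X_0$ that satisfy the hypotheses of Lemma 3.1 with $n=4$ and $m=\ell=2$.

For larger sizes, take the direct sum with a positive diagonal matrix. Give it $m-2$ eigenvalues above those of $G$, whose eigenvectors are appended to $X_0$, and $n-m-2$ eigenvalues below those of $G$. Iteration (14) decouples, and the hypotheses are preserved. They are also unaffected by a change of basis in the range of $X_0$.

Now set $A=G^{-1}$ and let $\mathcal C$ be the range of $A^{1/2}X_0$. Choose orthonormal coordinates whose last $m$ vectors span $\mathcal C$ and in which $B$ is diagonal. This realizes the example in the form (12) for any block sizes. The hypotheses of Lemma 3.1 are strict inequalities involving finitely many steps, so they hold for all nearby matrices.

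Finally, if the computed eigenvalues converged to $\lambda_1,\dots,\lambda_m$, then the subspaces would converge to the corresponding invariant subspace, because $\lambda_m<\lambda_{m+1}$. ■

## 4 Examples

### 4.1 An exceptional start for iterative CMS

Let $G=\operatorname{diag}(6,2,1,5,4,3)$ and $m=2$. Start from the span of

$$(\varepsilon,1,1,0,0,0)^T\quad\text{and}\quad(0,0,0,1,1,1)^T,\qquad\varepsilon\ne0.$$

The projection of this space onto the eigenspace for $\{6,5\}$ has full rank. Subspace iteration with $G$ therefore converges to that eigenspace.

The first trial space splits between the first three and the last three coordinates. For small $\varepsilon$, its two Ritz values in the first part are close to $1$ and $2$. The other two lie in $[3,5]$. Algorithm 2.1 discards the first part entirely and never finds the eigenvalue $6$.

Thus "almost every start" in Theorem 2.2 cannot be replaced by the usual full rank condition.

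### 4.2 The matrix for Theorem 3.2

Let $G=\operatorname{diag}(2N,N,2,1)$ with $N$ large, so that $V=[e_1,e_2]$. Let $X_0$ have the columns

$$x=(1,1,1,-1)^T,\qquad a=(\varepsilon,0,1,1)^T.$$

Then $\det(V^TX_0)=-\varepsilon$.

First take $\varepsilon=0$, so that $Q=I-xx^T/4-aa^T/2$. Since $Q\Gamma_0=\Gamma_0$, the range of $X_1$ is that of $GX_0$. A basis for it is

$$Y=\begin{pmatrix}2&0\\1&0\\2/N&2\\-1/N&1\end{pmatrix},\qquad\text{with}\quad Y^TGY=\begin{pmatrix}9N+9/N^2&7/N\\7/N&9\end{pmatrix}.$$

As $N\to\infty$, we have $Y^TY\to5I$. The correction (14) in this basis satisfies

$$\Gamma\to\frac19\begin{pmatrix}2&0\\-4&0\\0&2\\0&-4\end{pmatrix},\qquad V^T(Y+Q\Gamma)\to\frac1{18}\begin{pmatrix}41&-3\\11&-3\end{pmatrix}.$$

The last matrix is nonsingular, and $Y+Q\Gamma$ remains bounded. Hence both Ritz values on the range of $X_2$ grow in proportion to $N$.

Fix $N$ so large that they exceed $g_3=2$. By continuity they still do so for small $\varepsilon$, and $\det(V^TX_2)$ keeps its sign. On the other hand, $\det(V^TX_0)$ changes sign with $\varepsilon$. One of the two signs therefore gives (15) with $\ell=2$.

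## 5 Summary and Conclusion

Iterative CMS can be viewed as a sequence of syntheses with a moving interface. For a matrix with simple eigenvalues, this interface either disappears or tends to a cycle of period two. An inertia count shows that the cycle is unstable unless the computed subspace is the lowest one and the interfaces span the adjacent and the most distant eigenvectors. When $n\ge m+2p$, this gives convergence to the wanted subspace for almost every interface of dimension $p$ and every initial choice of $m\ge p$ modes. If the interface is held fixed, a preserved orientation can prevent convergence on an open set of matrices.

The results have three limitations. They give no bound on the number of steps needed to reach the asymptotic regime. They do not cover multiple eigenvalues, inexact solves, or trial spaces with more than one correction block. Finally, Theorem 3.1 does not prescribe sparsity inside the blocks. For a given sparse matrix with simple eigenvalues and $n\ge3m$, convergence with probability one follows from Theorem 2.2 after an arbitrarily small Gaussian perturbation of the starting basis.
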